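\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\PB}{\mathcal{P}(\mathcal{B})}
\newcommand{\hx}{\hat{x}}
\newcommand{\gs}{\gamma^{*}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\Cov}{Cov}
\newenvironment{sketch}{\par\noindent\textbf{Sketch of proof}\ }{\hfill$\blacksquare$\par\medskip}

\title{Lattices with a dense dual cannot be decoded\\ by small convex networks of any depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
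Root lattices can be decoded by deep networks of polynomial size that fold the input space. We prove that this approach cannot reach lattices with a dense dual. Our model contains folding by symmetries, input-convex ReLU networks with arbitrary depth and weights, trellises, and linear programs. Let $\Lambda\subset\R^n$ be any lattice whose dual has coding gain $\gs$. Below size $\exp(c\sqrt{\gs/\log n})$, such a decoder almost never finds the closest point to a random input near the fundamental parallelotope. The same lower bound holds for the extension complexity of the Voronoi cell. It is $\exp(\Omega(\sqrt{n/\log n}))$ for random lattices and $\exp(\Omega(n^{1/4}/\sqrt{\log n}))$ for the Barnes--Wall lattices. The proof embeds no hard combinatorial problem. It rests on a general lemma: a projection of a polyhedron with few facets contains a scaled image of every vector that passes a short list of quadratic tests.
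\end{abstract}

\section{Introduction and Main Results}

Corlay, Boutros, Ciblat and Brunel \cite{CBCB19} proposed lattice decoding as a source of natural functions for studying the expressive power of deep networks. For root lattices, they showed that exponentially many affine pieces can be evaluated with $\mathcal O(n^2)$ reflections. They suggested that dense lattices should give functions whose hardness grows with the dimension without relying on a long periodic repetition. Their sequel \cite{CBCB20} reports that neural decoders for dense lattices needed exponentially many neurons in experiments.

Root lattices have bounded coding gain, so this leaves open the case of interest in channel coding: can depth and folding also handle lattices whose coding gain grows with $n$? Counting pieces cannot decide this, since folding defeats such counts.

The same question arises in polyhedral theory. Schymura, Seidel and Weltge \cite{SSW} showed that the Voronoi cell of a root lattice is a projection of a polyhedron with $\mathcal O(n)$ facets. They also built, from a hard stable set polytope, a lattice that needs $2^{\Omega(n/\log n)}$ facets, and they asked what happens for a random lattice. To our knowledge, no superpolynomial bound was known for random lattices or for any classical dense family. Appendix~\ref{app:survey} reviews related work and the origin of our techniques.

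\subsection{Main Results}

We prove lower bounds for \emph{every} lattice in terms of the coding gain $\gs$ of its dual. The size of a convex decoder is defined in Section~\ref{sec:prelim}. No bound is placed on its depth or its weights.

\begin{enumerate}
\item A convex decoder of size at most $\exp(c\sqrt{\gs/\log n})$ returns the closest point with probability at most $C\exp(-c(\gs)^{1/10})$ (Theorem~\ref{th:word}). The input is a random point of a single fundamental parallelotope plus a small Gaussian noise.

\item Somewhat below this size, its mean squared error is at least $(1-o(1))n/(2\pi e)$. For a good quantizer, this is the error made by not decoding at all. The bound extends to arbitrary ReLU networks unless they involve large cancellations (Theorem~\ref{th:mse}).

\item Every polyhedron projecting onto the Voronoi cell has at least $\exp(c\sqrt{\gs/\log n})$ facets. Smaller polyhedra capture only a tiny part of its volume (Theorem~\ref{th:cell}). Thus the Voronoi cell of a random lattice has superpolynomial extension complexity, and every part of it with a polynomial-size description has relative volume $\exp(-\Omega(n/\log n))$ (Corollary~\ref{cor:families}).
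\end{enumerate}

These results have three limitations. First, the hypothesis concerns the dual. For a lattice similar to its dual, $\gs$ is the usual coding gain, but we do not know whether a large primal gain alone is enough. Second, there are lattices for which the logarithm of the size is $\mathcal O(\gs+\log n)$, and we do not close the gap between $\sqrt{\gs}$ and $\gs$. Third, we obtain no superpolynomial bound for unrestricted ReLU networks. By \cite[Theorem~1.1]{KKT}, such a bound for the decoding function of the Barnes--Wall lattices would imply $\mathrm P\ne\mathrm{NP}$.

\section{Lattices, lifts, and convex decoders}\label{sec:prelim}

The letters $c,C,C'$ denote positive absolute constants that may change from line to line, and logarithms are natural. The Euclidean norm of a vector, matrix or tensor is $|\cdot|$, and $\|\cdot\|_{\op}$ is the operator norm. For a random variable, $\|X\|_q=(\E|X|^q)^{1/q}$. The vectors $G,G',g$ are standard Gaussian in $\R^n$, and $n\ge2$.

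\subsection{Lattices}

Throughout, $\Lambda\subset\R^n$ is a full-rank lattice, scaled so that its fundamental parallelotope $\PB$ has volume one. Its Voronoi cell at the origin is
\[
\V=\{y:\ 2\ip{y}{v}\le |v|^2\ \text{ for all } v\in\Lambda\}.
\]
Let $R$ be the minimum distance of the dual lattice $\Lambda^*$, so that $\gs=R^2$. Minkowski's theorem and the transference theorem \cite{Ban} give
\begin{equation}\label{eq:basic}
R^2\le n,\qquad |x|\le \frac{n}{2R}\quad\text{for all }x\in\V .
\end{equation}
We write $\hx(y)$ for the closest lattice point to $y$, and $\zeta(y)=y-\hx(y)\in\V$. Decoding is governed by the convex function
\[
h_\Lambda(y)=\max_{x\in\Lambda}\big(\ip{y}{x}-\tfrac12|x|^2\big).
\]
It satisfies $\nabla h_\Lambda=\hx$ almost everywhere, and $\V=\{h_\Lambda\le0\}$.

\subsection{Lifts and convex decoders}

A polyhedron $K\subset\R^d$ has a \emph{lift of size $N$} if it is an affine image of a polyhedron defined by at most $N$ inequalities and any number of equations. Passing to slack variables, this means that
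\begin{equation}\label{eq:lift}
K=\{x:\ (x,\xi)\in\mathcal A\ \text{ for some }\xi\in\R_+^N\}
\end{equation}
for an affine subspace $\mathcal A$. The least such $N$ is the extension complexity of $K$. Affine images and preimages do not increase the size, and sizes add under intersection.

A convex piecewise linear function $f:\R^n\to\R$ has \emph{size $N$} if its epigraph has a lift of size $N$. We then call $\nabla f$ a \emph{convex decoder of size $N$}. The following known constructions fit this definition.

\paragraph{Input-convex networks \cite{AXK,HL}.}
Each neuron computes $\max(\ell,\ell')$. Here $\ell$, $\ell'$ and the output $f$ are each an affine function of $y$ plus a nonnegative combination of earlier neurons. A ReLU has $\ell'=0$. Relaxing each neuron to two inequalities shows that a network with $m$ neurons has size $2m+1$.

\paragraph{Arbitrary ReLU networks.}
Repeated use of $\max(0,\ell-\ell')=\max(\ell,\ell')-\ell'$ writes any ReLU network with $m$ neurons as $f_1-f_2$, where $f_1$ and $f_2$ are convex of size $2m+1$.

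\paragraph{Folding \cite{KP}.}
Let $F$ be a composition of $m$ folds whose reflections preserve a polyhedron $P$. Suppose that $F(P)\subset P_0\subset P$, where $P_0$ has $N_0$ facets. Then $P$ has a lift of size $N_0+2m$. Indeed, two inequalities express that the point before a fold lies between the folded point and its mirror image. Applied to the maximum over the corners of $\PB$, the folding of $A_n$ in \cite{CBCB19} gives a convex decoder of size $\mathcal O(n^2)$ on $\PB$.

\paragraph{Linear programs and trellises.}
Consider a maximization program with $N$ inequalities, a finite value, and an objective that is affine in $y$. By duality, its value is a convex function of size $N+1$. This covers linear programming decoders \cite{FWK} and the Viterbi algorithm on a trellis with $N$ edges.

\section{What a small lift must contain}\label{sec:tool}

Let $K\subset\R^n$ be a full-dimensional polytope. Let $X$ be a Gaussian vector with identity covariance and arbitrary mean, conditioned to lie in $K$. Put $\bar X=X-\E X$ and $A=\Cov X$. For $s>0$ and a matrix $J$ with $\|J\|_{\op}\le1$, define the quadratic map
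\begin{equation}\label{eq:z}
z(w)=\E X+sAJw+\frac{s^2}{2}\,\E\Big[\bar X\,\ip{\bar X\bar X^T}{J(ww^T-I)J^T}\Big].
\end{equation}

\begin{lemma}\label{lem:quad}
Suppose that $K$ has a lift of size $N\le e^{D}$, where $D\ge2$, and that $s\le c/\sqrt D$. There are symmetric matrices $B_1,\dots,B_N$, with $\|B_k\|_{\op}\le1$ and $|B_k|^2\le CD$, such that $z(w)\in K$ whenever
\[
|w^TB_kw-\tr B_k|\le \frac{1}{2s^2}\qquad\text{for all }k.
\]
\end{lemma}

\begin{sketch}
The point $z(w)$ is the mean of $X$ under a signed density of degree two. We average the slack variables under the same density and check that they stay nonnegative. A slack variable can shift the mean of $X$ by about $\sqrt D$, but this is harmless because $1+a+a^2/2\ge1/2$. Directions in which it greatly increases the variance are also harmless. What remains is the matrix $B_k$. The formal proof is in Appendix~\ref{app:quad}.
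\end{sketch}

A Gaussian vector passes all these tests with high probability. We now obtain from the lattice a vector that also passes them, but that is correlated with the direction of the closest point.

\begin{lemma}\label{lem:knothe}
Let $U'$ be uniform on $\V$, with covariance $\Sigma$. There is an odd map $T$ such that $T(U')$ is standard Gaussian and the following hold.
\begin{enumerate}
\item The matrix $\Theta=\E[U'\,T(U')^T]$ satisfies $\det\Theta\ge(2\pi e)^{-n/2}$, $\tr\Theta\ge n/\sqrt{2\pi e}$ and $\Theta\Theta^T\preceq\Sigma$.
\item $\Pr[\ip{U'}{T(U')}\le n/16]\le 2e^{-R^2/128}$.
\end{enumerate}
\end{lemma}

All three theorems use the following setting. Let $N\ge n$, $\log(8N)\le D\le n$ and $L\ge0$. Let $y_0$ be independent of $g$, with density at most $e^L$ modulo $\Lambda$. For a small absolute constant $c_0$, set
\begin{equation}\label{eq:setting}
\tau=\frac{50(L+D\log n)}{R^2},\quad s=\frac{c_0}{\sqrt D},\quad y=y_0+\sqrt\tau\,g,\quad \zeta=\zeta(y),\quad W=T(\zeta).
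\end{equation}

\begin{proposition}\label{prop:tool}
Let $K$ have a lift of size $4N$. Allow $K$, the law of $X$ and $J$ to be random, provided that these data and $y_0$ are jointly independent of $g$. Then $\Pr[z(W)\notin K]\le e^{-39D}$.
\end{proposition}

\begin{sketch}
Every nonzero frequency of a $\Lambda$-periodic function has length at least $R$. Hence the noise $\sqrt\tau g$ already makes the first $\mathcal O(D)$ moments of $W$ nearly Gaussian, conditionally on $y_0$. This suffices for a union bound over the tests of Lemma~\ref{lem:quad}. See Appendices~\ref{app:knothe} and~\ref{app:tool}.
\end{sketch}

\section{Inapproximability results for lattice decoding}\label{sec:approx}

In this section the input is $y=u+\sigma G$ with $0<\sigma\le1$. The vector $u$ is bounded, independent of $G$, and uniform modulo $\Lambda$. For example, $u$ may be uniform on one parallelotope $\PB$, for any basis, or on any finite union of its lattice translates.

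\begin{theorem}\label{th:word}
Let $n\le N\le\exp(c\sqrt{\gs/\log n})$ and $\sigma\ge(\gs)^{-1/6}$. Every convex function $f$ of size $N$ satisfies
\[
\Pr\big[\nabla f(y)=\hx(y)\big]\le C\exp\big(-c(\gs)^{1/10}\big).
\]
\end{theorem}

\begin{sketch}
Rescale a window of width $\sqrt\tau$ around $y_0$ and subtract the linear function of slope $y_0$ from $f$. Let $K$ be the sublevel set at the median value over the correctly decoded points. For half of these points $g$, convexity confines $K$ to the half-space $\ip{\sqrt\tau g-\zeta}{x-g}\le0$. By Proposition~\ref{prop:tool}, $K$ usually contains a point close to $-sW$. This point violates the inequality as soon as $s\gg\sqrt\tau$, that is, when $D^2\log n\ll\gs$. The formal proof is in Appendix~\ref{app:word}.
\end{sketch}

The next theorem shows that the output is not even close to $\hx(y)$. It also applies to differences of convex functions, and hence to all ReLU networks.

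\begin{theorem}\label{th:mse}
Let $f=f_1-f_2$, where $f_1$ and $f_2$ are convex of size $N\ge n$. Put $M=\|\nabla f_2(y)\|_2/\sqrt n$. Then
\[
\frac{\|\nabla f(y)-\hx(y)\|_2}{\sqrt n}\ \ge\ \frac1{\sqrt{2\pi e}}-C(1+M)\,\frac{\log N\,\sqrt{\log n}}{\sigma\sqrt{\gs}} .
\]
\end{theorem}

\begin{sketch}
The same local argument shows that the gradient of a small convex function is almost uncorrelated with $W$. On the other hand, $\E\ip{y-\hx(y)}{W}=\tr\Theta\ge n/\sqrt{2\pi e}$. The formal proof is in Appendix~\ref{app:mse}.
\end{sketch}

A convex decoder has $M=0$. For asymptotically optimal quantizers, $1/\sqrt{2\pi e}$ is the normalized error of the trivial estimate $\hx(y)\approx y$. When $\gs=\Omega(n)$ and $\sigma=1$, a polynomial-size ReLU network whose gradient halves this error must have $M=\Omega(\sqrt n/\log^{3/2}n)$.

\section{Lifts of the Voronoi cell}\label{sec:cell}

Describing one cell may be easier than decoding, since it only requires recognizing the points that are decoded to $0$. This too is hard, even for a small part of the cell.

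\begin{theorem}\label{th:cell}
If a polytope $K\subset\V$ has a lift of size $N\ge n$, then
\[
\vol(K)\le\exp\Big(-\frac{c\,\gs}{\log N}+4\log N\log n\Big).
\]
In particular, the extension complexity of $\V$ is at least $\exp(c\sqrt{\gs/\log n})$. So is the size of any convex function that equals $h_\Lambda$ on a neighborhood of $\V$.
\end{theorem}

\begin{sketch}
Draw $U$ uniformly from $K$ and condition on a noisy observation of it. In suitable coordinates the posterior is a conditioned Gaussian, so Proposition~\ref{prop:tool} applies. It lets us move, inside $K$, towards the lattice point $v=\hx(U+\sqrt\tau g)$. The inequality of $\V$ given by $v$ has average slack $\mathcal O(\tau n)$ at $U$. An entropy estimate shows that the move consumes $\Omega(n/D)$ of this slack. Hence $\tau\ge c/D$. The formal proof is in Appendix~\ref{app:cell}.
\end{sketch}

\begin{corollary}\label{cor:families}
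\begin{enumerate}
\item Let $\Lambda$ be drawn from the Haar measure on lattices of volume one. With probability at least $1-2^{-n}$, its Voronoi cell has extension complexity at least $\exp(c\sqrt{n/\log n})$. Moreover, let $K\subset\V$ have a lift of size $N$ with $n\le N\le\exp(c\sqrt{n/\log n})$, and put $\delta=c/\log N$. Then
\[
\vol(K)\le e^{-2\delta n},\qquad\text{and}\qquad \Pr[\sigma G\in K]\le 2e^{-\delta^2n/4}\quad\text{whenever } 2\pi e\sigma^2\ge e^{-\delta}.
\]
\item The Voronoi cell of the Barnes--Wall lattice of dimension $n=2^m$ has extension complexity at least $\exp(c\,n^{1/4}/\sqrt{\log n})$.
\end{enumerate}
\end{corollary}

The probability bound concerns the Gaussian channel. Suppose that a convex decoder has the maximum-likelihood certificate property of \cite{FWK}: whenever it outputs a lattice point, that point is a closest one. The region decoded to $x$ is then a subset of $\V+x$ with a lift of the same size. On a random lattice, a polynomial-size decoder of this kind therefore fails within a gap of order $1/\log n$ from the Poltyrev limit $2\pi e\sigma^2=1$. Optimal decoding succeeds at every gap $\omega(n^{-1/2})$ \cite{IZF}.

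Two examples show how far these bounds could be improved. With high probability, the Voronoi cell of a random lattice contains a cube of volume $e^{-\mathcal O(n)}$. For polynomial size, the exponent in the volume bound is thus optimal up to a factor $\log n$. Next, take a direct sum of $n/k$ copies of a $k$-dimensional lattice with dual gain $\Theta(k)$. It has $\gs=\Theta(k)$ and at most $(n/k)2^{k+1}$ Voronoi facets. Hence the exponent $1/2$ of $\gs$ cannot be raised above $1$.

\appendix

\section{Recent results on size lower bounds}\label{app:survey}

Depth separation theorems \cite{Tel,ES,Saf} bound the size of networks of limited depth. So do the lower bounds for lattices in \cite{CBCB19,CBCB20}. At unlimited depth, Hertrich and Loho \cite{HL} transfer known extension complexity bounds to input-convex networks. We use their link between the two models, and supply the polyhedral bounds that lattices require.

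Those known bounds come from combinatorial rectangle arguments \cite{FMPTW,Rot}. The lattice of \cite{SSW} inherits such a bound by construction. Its bound is larger than ours, but it says nothing about a given lattice. Bounds for random polytopes count parameters \cite{KSZ}, which cannot give a superpolynomial bound here because a lattice has only $n^2$ parameters. In coding theory, Tarokh and Blake \cite{TB} showed that trellis complexity grows exponentially with the coding gain. Their dependence on the gain is stronger than ours, for a much narrower class of decoders.

Several ideas in our proofs are borrowed. Signed densities of low degree are used against linear programs in \cite{CLRS}. Fawzi \cite{Faw} controls the low-degree part of nonnegative factors by hypercontractivity, in order to bound polyhedral approximations of the semidefinite cone. This is the closest precedent we know for Lemma~\ref{lem:quad}. The Fourier estimate in Lemma~\ref{lem:mix} is a mean-square form of lattice smoothing \cite{MR}. Conditioning on a noisy observation is stochastic localization \cite{Eld} at a fixed time.

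\section{Results used without proof}\label{app:facts}

\begin{description}
\item[(F1)] A Gaussian vector with identity covariance, possibly conditioned on a convex body, is a $1$-Lipschitz image of $G$ \cite{Caf}. Its covariance therefore satisfies $A\preceq I$. Gaussian concentration and the Hanson--Wright inequality of \cite{Ada} give, for $q\ge2$, vectors $\theta$ and symmetric matrices $Q$,
\[
\|\ip{\theta}{\bar X}\|_q\le C\sqrt q\,|\theta|,\qquad
\|\ip{Q}{\bar X\bar X^T-A}\|_q\le C\big(\sqrt q\,|Q|+q\|Q\|_{\op}\big).
\]
\item[(F2)] (Hypercontractivity.) A polynomial $P$ of degree $d$ with values in a Euclidean space satisfies $\|P(G)\|_q\le q^{d/2}\|P(G)\|_2$ for $q\ge2$.
\item[(F3)] The torus $\R^n/\Lambda$ has spectral gap $4\pi^2R^2$. By \cite{GM}, a $1$-Lipschitz function on it differs from its median by more than $r$ with probability at most $Ce^{-cRr}$.
\item[(F4)] (Slicing theorem \cite{KL}.) The uniform law on a convex body of volume one in $\R^n$ has a covariance matrix of determinant at most $C^n$.
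\end{description}
We also use the standard tails $\Pr[|G|^2>2n]\le e^{-n/8}$ and $\Pr[|G|^2<(1-\delta)n]\le e^{-\delta^2n/4}$.

\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{lem:quad}: quadratic tests}\label{app:quad}

\emph{Choice of the slack variables.} Use the representation \eqref{eq:lift}. Lift each vertex of $K$, and let $\widetilde K$ be the convex hull of the lifted points. For $x\in K$ put
\[
\psi_k(x)=\max\{\xi_k:(x,\xi)\in\widetilde K\}.
\]
This function is bounded, nonnegative and concave. For each $k$ take the lexicographically first maximizer, and let $\xi(x)$ be the average of these $N$ vectors. Then $(x,\xi(x))\in\mathcal A$ and $\psi_k/N\le\xi_k\le\psi_k$.

By Pr\'ekopa's theorem, $p(r)=\Pr[\psi_k(X)\ge r]$ is log-concave. Since $p(0)=1$, we have $p(a+b)\le p(a)p(b)$ for $a,b\ge0$. Therefore
\[
\E\psi_k(X)^2=2\int_0^\infty\!\!\int_0^\infty p(a+b)\,da\,db\le2\big(\E\psi_k(X)\big)^2 .
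\]
It follows that $\E\xi_k(X)^2\le2N^2(\E\xi_k(X))^2$.

\medskip\noindent\emph{Moments under a slack variable.} Fix $k$. If $\E\xi_k(X)=0$, take $B_k=0$. Otherwise let $\rho=\xi_k(X)/\E\xi_k(X)$, a probability density. H\"older's inequality and interpolation give, for every real random variable $\chi$,
\[
|\E\rho\chi|\le\|\rho\|_1^{1-2/D}\|\rho\|_2^{2/D}\|\chi\|_D\le(2N^2)^{1/D}\|\chi\|_D\le C\|\chi\|_D .
\]
Let $m=\E\rho\bar X$, and define $S$ by $\E\rho(\bar X\bar X^T-A)=mm^T+S$. By (F1),
\begin{equation}\label{eq:mom}
|m|^2\le CD,\qquad \ip{Q}{S}\le C\big(\sqrt D\,|Q|+D\|Q\|_{\op}\big)\quad\text{for all symmetric }Q.
\end{equation}
The second bound uses the first to absorb $m^TQm$.

The matrix $S+A$ is the covariance of $X$ under $\rho$, so $S\succeq-A\succeq-I$. Write $S=S_++B$, where $S_+$ is the spectral part of $S$ with eigenvalues larger than $1$. Then $\|B\|_{\op}\le1$.

Apply \eqref{eq:mom} to the projector onto the range of $S_+$, whose rank is at most $\tr S_+$. This gives $\tr S_+\le C(\sqrt{D\tr S_+}+D)$, so $\tr S_+\le C'D$. Applying it to $Q=B$ gives $|B|^2\le C(\sqrt D|B|+D)$, so $|B|^2\le C'D$. We set $B_k=J^TBJ$, which obeys the same two norm bounds as $B$.

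\medskip\noindent\emph{The signed density.} For a fixed $w$, let
\[
\Phi=1+s\ip{\bar X}{Jw}+\frac{s^2}2\ip{\bar X\bar X^T-A}{J(ww^T-I)J^T}.
\]
Then $\E\Phi=1$ and $\E[\Phi X]=z(w)$. Since $\mathcal A$ is affine, $(z(w),\E[\Phi\,\xi(X)])\in\mathcal A$. It remains to check that $\E[\Phi\,\xi_k(X)]\ge0$ for each $k$.

This is clear if $\E\xi_k(X)=0$. Otherwise put $a=s\ip{m}{Jw}$. Using $S_+\succeq0$ and $\|J\|_{\op}\le1$,
\[
\E\rho\Phi\ \ge\ 1+a+\frac{a^2}2-\frac{s^2}2\Big(|m|^2+\tr S_++|w^TB_kw-\tr B_k|\Big).
\]
The first three terms sum to at least $1/2$. For $s\le c/\sqrt D$ we have $s^2(|m|^2+\tr S_+)\le1/2$. The hypothesis on $w$ now gives $\E\rho\Phi\ge0$. \qed

\subsection{Proof of Lemma~\ref{lem:knothe}: Gaussian coordinates on the cell}\label{app:knothe}

Let $T$ be the Knothe--Rosenblatt map. Its $i$-th coordinate is the Gaussian quantile of the conditional distribution function of $U'_i$ given $U'_1,\dots,U'_{i-1}$. It is odd because $\V=-\V$. Its inverse $F$ is triangular: $F_i$ depends only on $w_1,\dots,w_i$, and it is bounded, increasing and $C^1$ in $w_i$. Since $\vol\V=1$,
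\[
\prod_i\partial_iF_i(w)=\varphi(w):=(2\pi)^{-n/2}e^{-|w|^2/2}.
\]

1. The matrix $\Theta=\E[F(G)G^T]$ is lower triangular. Gaussian integration by parts and Jensen's inequality give $\Theta_{ii}=\E\,\partial_iF_i(G)\ge\exp\E\log\partial_iF_i(G)$. Hence $\det\Theta\ge\exp\E\log\varphi(G)=(2\pi e)^{-n/2}$. The trace bound follows from the inequality of arithmetic and geometric means. Finally, $\Sigma-\Theta\Theta^T=\Cov(F(G)-\Theta G)\succeq0$.

2. Let $\eta=R^2/(4n)\le1/4$. The triangular change of variables $w\mapsto w+\eta F(w)$ gives
\[
\E\Big[\exp\Big(-\eta\ip{F(G)}{G}-\frac{\eta^2}{2}|F(G)|^2\Big)\prod_i\big(1+\eta\,\partial_iF_i(G)\big)\Big]=1 .
\]
If $|G|^2\le2n$, then $\varphi(G)^{1/n}\ge1/7$, and the product is at least $(1+\eta\varphi(G)^{1/n})^n\ge e^{\eta n/8}$. By \eqref{eq:basic}, $\eta^2|F(G)|^2/2\le\eta n/32$. If also $\ip{F(G)}{G}\le n/16$, the integrand is thus at least $e^{\eta n/32}=e^{R^2/128}$. Markov's inequality and the tail bound on $|G|^2$ complete the proof. \qed

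\subsection{Proof of Proposition~\ref{prop:tool}: the lattice passes the tests}\label{app:tool}

\begin{lemma}\label{lem:mix}
In the setting \eqref{eq:setting}, put $\epsilon=n^{-490D}$, and let $U'$ be uniform on $\V$.
\begin{enumerate}
\item For every $\Lambda$-periodic function $\Psi$ with values in a Euclidean space, both
\[
\big\|\E[\Psi(y)\mid y_0]-\E\Psi(U')\big\|_2\qquad\text{and}\qquad\big\|\E[\Psi(y)\otimes g\mid y_0]\big\|_2
\]
are at most $\epsilon\|\Psi(U')\|_2$.
\item For every even $q$ with $2\le q\le42D$, there is a function $\beta(y_0)$ with $\E\beta\le2$ such that
\[
\E\big[|P(W)|^q\mid y_0\big]\le\beta(y_0)\,\E|P(G)|^q
\]
simultaneously for all vector-valued polynomials $P$ of degree at most two.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Expand $\Psi$ in the characters $e^{2\pi i\ip{\omega}{y}}$, $\omega\in\Lambda^*$, and put $x=\pi\sqrt\tau|\omega|$. The two conditional expectations multiply the coefficient at $\omega$ by factors of norm $e^{-2x^2}$ and $2xe^{-2x^2}$. For $\omega\ne0$, both are at most $e^{-x^2}\le e^{-\pi^2\tau R^2}$. The term $\omega=0$ contributes to neither expression. Parseval's identity and the density bound on $y_0$ give the factor $e^{L/2-\pi^2\tau R^2}\le\epsilon$.

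2. Let $\mathsf h(w)$ list the orthonormal Hermite polynomials of degree at most two. There are at most $2n^2$ of them. Define
\[
\beta=1+\big|\E[\mathsf h(W)^{\otimes q}\mid y_0]-\E\,\mathsf h(G)^{\otimes q}\big| .
\]
By (F2), $\|\mathsf h(G)^{\otimes q}\|_2\le(3qn)^q\le(126n^2)^{42D}\le n^{378D}$. Part 1 then gives $\E\beta\le2$.

Write $P=\Gamma\mathsf h$ for a matrix $\Gamma$. Then $|P|^q=\ip{(\Gamma^T\Gamma)^{\otimes q/2}}{\mathsf h^{\otimes q}}$. The first tensor has norm at most $|\Gamma|^q=\|P(G)\|_2^q\le\E|P(G)|^q$. The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

To prove the proposition, condition on $y_0$ and on the data. This fixes at most $4N\le e^D$ polynomials $P_k(w)=w^TB_kw-\tr B_k$ from Lemma~\ref{lem:quad}. The conditional law of $W$ is its law given $y_0$.

Choose an even $q\in[40D,42D]$. By (F1), $\|P_k(G)\|_q\le CD$. Take $c_0$ small enough that Lemma~\ref{lem:quad} applies and $1/(2s^2)\ge eCD$. By Lemma~\ref{lem:mix} and Markov's inequality, each test fails with conditional probability at most $\beta e^{-40D}$. The total failure probability is at most $8Ne^{-40D}\le e^{-39D}$. \qed

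\subsection{Proof of Theorem~\ref{th:word}: probability of correct decoding}\label{app:word}

We may assume that $R$ exceeds a large constant. Write the hypothesis as $\log N\le c_2R/\sqrt{\log n}$, with $c_2$ small. Since $N\ge n$, it implies $\log n\le R^{2/3}$. Take
\[
L=0,\qquad D=\frac{4c_2R}{\sqrt{\log n}},\qquad q=\text{the largest even integer at most }c_1R^{1/5},
\]
where $c_1$ is also small. Then $\log(8N)\le D\le R$, $2\le q\le D$, and $\tau\le R^{-2/3}\le\sigma^2$.

Write $\sigma G=\sqrt{\sigma^2-\tau}\,G'+\sqrt\tau g$ with $G'$ and $g$ independent, and set $y_0=u+\sqrt{\sigma^2-\tau}\,G'$. We are now in the setting \eqref{eq:setting}. As $y_0$ is uniform modulo $\Lambda$, the vector $\zeta$ is uniform on $\V$ and independent of $g$.

\medskip\noindent\emph{A sublevel set.} Call $y_0$ \emph{good} if, given $y_0$, the decoder is correct with probability at least $4e^{-q}$. For good $y_0$ define
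\[
\phi(x)=\tau^{-1/2}f(y_0+\sqrt\tau x)-\ip{y_0}{x}.
\]
Let $\ell$ be the lower median of $\phi(g)$ conditioned on correct decoding, and put $K=\{\phi\le\ell\}\cap[-n,n]^n$. For other $y_0$, put $K=[-n,n]^n$. In both cases $K$ has a lift of size $4N$ and Gaussian measure at least $e^{-q}$.

Let $\mathcal E$ be the event that $y_0$ is good, the decoder is correct, and $\phi(g)\ge\ell$. The probability of correct decoding is at most $4e^{-q}+2\Pr[\mathcal E]$. On $\mathcal E$ we have $\nabla\phi(g)=\hx(y)-y_0=\sqrt\tau g-\zeta$, so convexity gives
\begin{equation}\label{eq:half}
\ip{\sqrt\tau g-\zeta}{x-g}\le\phi(x)-\phi(g)\le0\qquad\text{for all }x\in K.
\end{equation}

\medskip\noindent\emph{A point of $K$ near $-sW$.} Let $X$ be a standard Gaussian conditioned on $K$, and take $J=-I$. Put $\mu=\E X$ and $\kappa=\E\bar X^{\otimes3}$. The Hermite tensors $X$, $X^{\otimes2}-I$ and $X^{\otimes3}-3\,\mathrm{sym}(X\otimes I)$ have means
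\[
\mu,\qquad (A-I)+\mu^{\otimes2},\qquad \kappa+3\,\mathrm{sym}(\mu\otimes(A-I))+\mu^{\otimes3}.
\]
For a scalar polynomial $P$ of degree $d$, H\"older's inequality and (F2) give $|\E P(X)|\le e\|P(G)\|_q\le eq^{d/2}\|P(G)\|_2$. The three means therefore have norms at most $Cq^{1/2}$, $Cq$ and $Cq^{3/2}$. Hence
\[
|\mu|\le Cq^{1/2},\qquad|A-I|\le Cq,\qquad|\kappa|\le Cq^{3/2}.
\]
By \eqref{eq:z}, we can write $z(w)=-sw+r(w)$, where $r$ is quadratic and $\|r(G)\|_2\le Cq^{3/2}$. By (F2), $\|r(G)\|_q\le Cq^{5/2}$.

\medskip\noindent\emph{Conclusion.} Outside an event of probability $Ce^{-q}$, all of the following hold:
\begin{itemize}
\item $z(W)\in K$, by Proposition~\ref{prop:tool};
\item $|r(W)|\le Cq^{5/2}$, by part 2 of Lemma~\ref{lem:mix} and Markov's inequality;
\item $\ip{\zeta}{W}\ge n/16$, by Lemma~\ref{lem:knothe};
\item $|g|^2\le2n$, $|W|^2\le2n$ and $|\ip{\zeta}{g}|\le\sqrt q\,n/R$, by Gaussian tails and \eqref{eq:basic}.
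\end{itemize}
In that case, using $\sqrt n\le n/R$,
\begin{align*}
\ip{\sqrt\tau g-\zeta}{z(W)-g}
&=s\ip{\zeta}{W}-s\sqrt\tau\ip{g}{W}-\sqrt\tau|g|^2+\ip{\zeta}{g}+\ip{\sqrt\tau g-\zeta}{r(W)}\\
&\ge n\Big(\frac s{16}-4\sqrt\tau-\frac{Cq^{5/2}}{R}\Big).
\end{align*}
Here $\sqrt\tau/s\le Cc_2$. Since $s\ge c_0R^{-1/2}$, also $q^{5/2}/(Rs)\le Cc_1^{5/2}$. For small $c_1$ and $c_2$ the last expression is positive, which is incompatible with \eqref{eq:half}. Thus $\Pr[\mathcal E]\le Ce^{-q}$. \qed

\subsection{Proof of Theorem~\ref{th:mse}: mean squared error}\label{app:mse}

Take $L=0$ and $D=\log(8N)$, and define $\tau$ as in \eqref{eq:setting}. If $\tau>\sigma^2$, the claimed bound is negative for a suitable $C$. So assume $\tau\le\sigma^2$. This implies $R\ge1$, $n\ge50$ and $D\le n$. Decompose $y=y_0+\sqrt\tau g$ as in Appendix~\ref{app:word}.

We claim the following. If $f_0$ is convex of size $N$, $\alpha\in\{0,1\}$ and $\varrho=\|\nabla f_0(y)-\alpha\hx(y)\|_2$, then
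\begin{equation}\label{eq:corr}
\big|\E\ip{\nabla f_0(y)-\alpha y}{W}\big|\le C\,\frac{\sqrt\tau}{s}\Big(n+\frac{\sqrt n\,\varrho}{\sigma}\Big).
\end{equation}

\medskip\noindent\emph{A symmetric sublevel set.} Fix $y_0$ and put
\[
p=\E[\nabla f_0(y)\mid y_0],\qquad \phi(x)=\tau^{-1/2}f_0(y_0+\sqrt\tau x)-\ip{p}{x}.
\]
Let $F=\nabla\phi(g)=\nabla f_0(y)-p$ and $\Delta=\E[\ip{F}{g}\mid y_0]$. By convexity,
\begin{equation}\label{eq:conv}
\phi(g)-\phi(x)\le\ip{F}{g-x}\qquad\text{for all }x.
\end{equation}
Averaging over $g$ gives $0\le\E[\phi(g)\mid y_0]-\inf\phi\le\Delta$. By Markov's inequality, the symmetric polytope
\[
K=\{x\in[-n,n]^n:\ \max(\phi(x),\phi(-x))\le\inf\phi+8\Delta\}
\]
has Gaussian measure at least $1/2$. It has a lift of size $4N$.

Let $X$ be a standard Gaussian conditioned on $K$. Its one-dimensional marginals have densities at most $\sqrt{2/\pi}$, hence variances at least $\pi/24>1/8$. So $J=A^{-1}/8$ is allowed in \eqref{eq:z}. The odd moments of $X$ vanish, which gives $z(w)=sw/8$. By Proposition~\ref{prop:tool}, $\pm sW/8\in K$ except with probability $n^{-39}$.

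\medskip\noindent\emph{The correlation.} When $\pm sW/8\in K$, inequality \eqref{eq:conv} gives
\[
\ip{F}{g}+8\Delta\mp\frac s8\ip{F}{W}\ge0 .
\]
The left side is always at least $-|F|(|g|+|W|)$. H\"older's inequality therefore yields
\[
\frac s8\,|\E\ip{F}{W}|\le9\,\E\Delta+Cn^{-9}\|F\|_2 .
\]
We have $\E[g\mid u,G]=\sqrt\tau\,G/\sigma$. Also $\E\ip{\hx(y)}{g}=\sqrt\tau\,n$, because $\zeta$ is independent of $g$. Hence
\[
\E\Delta=\E\ip{\nabla f_0(y)}{g}\le\sqrt\tau\,\big(n+\sqrt n\,\varrho/\sigma\big).
\]
Put $\Xi=\nabla f_0(y)-\alpha y$. By \eqref{eq:basic}, $\|\Xi\|_2\le\varrho+n$. Since $F=\Xi-\E[\Xi\mid y_0]+\alpha\sqrt\tau g$, we get $\|F\|_2\le\varrho+2n$. Moreover $\E\ip{g}{W}=0$, and $\|\E[W\mid y_0]\|_2\le\epsilon\sqrt n$ by Lemma~\ref{lem:mix}. Thus
\[
|\E\ip{\Xi}{W}-\E\ip{F}{W}|\le\epsilon\sqrt n\,(\varrho+n).
\]
As $\tau\ge1/n$, all error terms are absorbed by the right side of \eqref{eq:corr}. This proves the claim.

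\medskip\noindent\emph{Conclusion.} We may assume $\|\nabla f(y)-\hx(y)\|_2\le\sqrt n$. Apply \eqref{eq:corr} to $f_1$, with $\alpha=1$ and $\varrho\le(1+M)\sqrt n$. Apply it also to $f_2$, with $\alpha=0$ and $\varrho=M\sqrt n$. Since $\|W\|_2=\sqrt n$ and $\E\ip{\zeta}{W}=\tr\Theta$,
\[
\sqrt n\,\|\nabla f(y)-\hx(y)\|_2\ \ge\ \E\ip{\nabla f(y)-y+\zeta}{W}\ \ge\ \frac n{\sqrt{2\pi e}}-C(1+M)\frac{\sqrt\tau}{s\sigma}\,n .
\]
Finally, $\sqrt\tau/s\le C\log N\sqrt{\log n}/R$. \qed

\subsection{Proof of Theorem~\ref{th:cell}: subsets of the Voronoi cell}\label{app:cell}

We may assume that $K$ has positive volume. Put $L=-\log\vol K$ and $D=\log(8N)\le4\log N$. The volume bound follows from the inequality $\tau\ge c/D$, which we now prove. We may assume $\tau\le1$, which gives $L\le n$, $D\le n$ and $R\ge1$. Note also that $\tau n\ge1$.

Let $U$ be uniform on $K$ and $U'$ uniform on $\V$, with $U,U',G,g$ independent. Use \eqref{eq:setting} with $y_0=U$, and set
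\[
t=\frac{s^2}4,\qquad Y=U+\sqrt t\,\Theta G,\qquad a=\E[U\mid Y],\qquad A_Y=\Cov(U\mid Y).
\]

\medskip\noindent\emph{Step 1: a point of $K$.} Given $Y$, the vector $X=(\sqrt t\,\Theta)^{-1}U$ is a Gaussian with identity covariance conditioned on $(\sqrt t\,\Theta)^{-1}K$. Apply Proposition~\ref{prop:tool} with $J=-I$, and map back by $\sqrt t\,\Theta$. Except with probability $n^{-39}$, the point
\[
Z=a-2A_Y\Theta^{-T}W+H_Y[WW^T-I]
\]
lies in $K$, where $H_Y[Q]=\frac{s^2}2\sqrt t\,\Theta\,\E[\bar X\ip{\bar X\bar X^T}{Q}\mid Y]$.

Lemma~\ref{lem:knothe} and \eqref{eq:basic} give $\|\Theta\|_{\op}\le n$. By (F1), the tensors $a$, $H_Y$ and $2A_Y\Theta^{-T}=s\sqrt t\,\Theta\Cov(X\mid Y)$ all have norm at most $Cn^{5/2}$.

Let $v=\hx(y)=U+\sqrt\tau g-\zeta$ and $\mathcal S=|v|^2-2\ip{Z}{v}$. Since $v\in\Lambda$ and $K\subset\V$, we have $\mathcal S\ge0$ whenever $Z\in K$. Also $\|v\|_4\le Cn$, and part 2 of Lemma~\ref{lem:mix} gives $\|Z\|_4\le Cn^{5/2}$. Hence $\|\mathcal S\|_2\le Cn^4$, and the Cauchy--Schwarz inequality gives $\E\mathcal S\ge-C$.

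\medskip\noindent\emph{Step 2: the average slack.} Expand
\[
\mathcal S=|\sqrt\tau g-\zeta|^2-|U|^2+2\ip{U-a}{v}-2\ip{Z-a}{v}.
\]
Each term involving $\zeta$ or $W$ is the inner product of a function of $(U,Y)$, of norm at most $Cn^4$, with $\Psi(y)$ or $\Psi(y)\otimes g$. Here $\Psi$ is periodic and $\|\Psi(U')\|_2\le Cn^2$. By part 1 of Lemma~\ref{lem:mix}, replacing $(\zeta,W)$ by the independent pair $(U',T(U'))$ changes $\E\mathcal S$ by at most $Cn^6\epsilon\le C$.

After this replacement, $\zeta$, $W$ and $WW^T-I$ have mean zero. So does $\zeta\otimes(WW^T-I)$, because $T$ is odd. Finally $\E[W\zeta^T]=\Theta^T$. Therefore, after the replacement,
\[
\E\ip{U-a}{v}=\E\tr A_Y,\qquad \E\ip{Z-a}{v}=2\,\E\tr(A_Y\Theta^{-T}\Theta^T)=2\,\E\tr A_Y .
\]
Together with Step 1, this gives
\begin{equation}\label{eq:main}
2\,\E\tr A_Y\le\tau n+\E|U'|^2-\E|U|^2+C .
\end{equation}

\medskip\noindent\emph{Step 3: the second moments are close.} Let $r_0$ be the median of $|U'|$. Apply (F3) to the distance from $\Lambda$. Since $U$ has density at most $e^L$,
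\[
\E\big||U|-r_0\big|\le\int_0^\infty\min(1,Ce^{L-cRr})\,dr\le\frac{C'(1+L)}R .
\]
The same bound holds for $U'$. By \eqref{eq:basic}, each of $|U|$, $|U'|$ and $r_0$ is at most $n/(2R)$. Thus
\[
\big|\E|U'|^2-\E|U|^2\big|\le Cn(1+L)/R^2\le C\tau n,
\]
and \eqref{eq:main} becomes $\E\tr A_Y\le C\tau n$.

\medskip\noindent\emph{Step 4: the posterior variance is large.} Write $\mathrm h$ for differential entropy and put $\nu=\sqrt t\,\Theta G$. Lemma~\ref{lem:knothe} gives $\mathrm h(\nu)\ge\frac n2\log t$. The data processing inequality gives $I(\nu;\nu+U'+U)\le I(\nu;\nu+U')$. Since $\mathrm h(U')=0$, it follows that
\[
\mathrm h(Y)\le\mathrm h(U+U'+\nu)\le\mathrm h(U+U')+\mathrm h(U'+\nu)\le n\log2+\tfrac12\log\det(4\pi e\Sigma)\le Cn .
\]
Here we used $U+U'\in2\V$, then $\Cov(U'+\nu)\preceq2\Sigma$, and then (F4). As the Gaussian law maximizes entropy for a given variance,
\[
\frac n2\log\frac{2\pi e\,\E\tr A_Y}{n}\ \ge\ \mathrm h(U\mid Y)=\mathrm h(U)+\mathrm h(\nu)-\mathrm h(Y)\ \ge\ -L+\frac n2\log t-Cn .
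\]
Since $L\le n$, we obtain $\E\tr A_Y\ge ctn$. With Step 3 and $t=c_0^2/(4D)$, this proves $\tau\ge c/D$.

\medskip
For $K=\V$ we have $L=0$, and every lift has $N\ge n+1$. The bound on the extension complexity follows. If a convex function $f$ equals $h_\Lambda$ near $\V$, then $\{f\le0\}=\V$ by convexity, so the same bound applies to the size of $f$. \qed

\subsection{Proof of Corollary~\ref{cor:families}: random and Barnes--Wall lattices}

1. The dual of a Haar-random lattice is Haar-random. By Siegel's mean value theorem \cite{Sie}, $\Pr[R<r]$ is at most the volume of a ball of radius $r$, which is at most $(2\pi er^2/n)^{n/2}$. Hence $\gs\ge n/(8\pi e)$ with probability at least $1-2^{-n}$. Theorem~\ref{th:cell} then gives the size and volume bounds.

If $2\pi e\sigma^2\ge e^{-\delta}$, the density of $\sigma G$ is at most $e^{\delta n}$ outside the ball of squared radius $(1-\delta)n\sigma^2$. Therefore
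\[
\Pr[\sigma G\in K]\le e^{-\delta^2n/4}+e^{\delta n}\vol K\le2e^{-\delta^2n/4}.
\]

2. The Barnes--Wall lattice is similar to its dual and has coding gain $\sqrt{n/2}$ \cite{CS}. Apply Theorem~\ref{th:cell}. \qed

\end{document}
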